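# Nonexistence of a Critical Batch Size for Two-Player Training: Steps and Samples Cannot Be Minimized Together

Claude

*Autonomous unpublished manuscript*

## Abstract

A critical batch size is meant to make training nearly as fast as possible and nearly as cheap as possible at the same time. Sato and Iiduka derived one for generative adversarial networks (GANs) from an upper bound for the two time-scale update rule. This paper keeps their performance measure and shows that no such batch size exists for the optimal worst-case complexity. With $d$ parameters per player, and up to logarithmic factors, the least number of steps is $d$ and the least number of stochastic gradients is $S=\sigma^2R^2/\epsilon^2$. We prove that every optimizer finishing in about $d$ steps needs about $dS$ gradients, which is tight, and that every optimizer using about $S$ gradients needs at least $d^{7/5}$ steps. The lower bounds allow randomization, adaptive batch sizes, and a different query point for every sample. When the noise has effective rank at least $d^{3/4}$, we determine the optimal number of steps for every batch size $b$. It decreases first as $1/b$, then as $1/\sqrt b$, and is then constant.

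## 1. Introduction

### 1.1 Background

A GAN is trained by a generator and a discriminator, each following stochastic gradients of its own loss. The two time-scale update rule (TTUR) gives them different learning rates (Heusel et al., 2017). With batch size $b$, training has two costs: the number $N$ of sequential steps, and the stochastic first-order oracle (SFO) complexity $bN$.

Experiments on neural networks show that $N$ first falls in proportion to $1/b$, then falls more slowly, and finally levels off (Shallue et al., 2019). McCandlish et al. (2018) summarize this curve by one critical batch size, at which both costs are twice their minima.

Sato and Iiduka (2023) carried this picture over to GANs. They allow nonconvex losses that need not sum to zero, and they measure progress by each player's averaged variational inequality residual. Their analysis of TTUR gives a curve $N(b)=Ab/(cb-B)$. The batch size $2B/c$ minimizes $bN(b)$ and takes only twice as many steps as an infinite batch.

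### 1.2 Motivation

That curve comes from an upper bound for one family of optimizers. It leaves open whether the training problem itself has a critical batch size: **can one optimizer, at one batch size, come close to both the fewest steps and the fewest samples?**

In standard smooth settings the answer is yes. The optimal dimension-free rates for convex minimization and monotone variational inequalities are sums of a term depending on $N$ and a term depending on $bN$ (Lan, 2012; Juditsky et al., 2011). For nonsmooth convex minimization, there are lower bounds on parallel steps (Nemirovski, 1994; Bubeck et al., 2019), and there are parallel speedups that retain near-optimal sample complexity (Carmon et al., 2023). Those lower bounds do not strengthen polynomially as the sample budget shrinks.

Two other works are close to ours. Zhang et al. (2025) study averaged residuals under the name *expected variational inequalities*, and solve them by the ellipsoid method when evaluations are exact. Marsden et al. (2025) analyze cutting-plane methods for stochastic convex minimization. Under bounded variance, their sample bound is $d$ times the statistical limit, and they remove this factor for isotropic noise.

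We show that, for games, the factor $d$ is unavoidable at the optimal number of steps. We know of no earlier polynomial conflict between steps and samples that holds for all stochastic first-order algorithms.

### 1.3 Contribution

Let $\sigma^2$ be the noise variance, $R$ the radius of the parameter domains, and $\epsilon$ a small target residual. Put $S=\sigma^2R^2/\epsilon^2$. Logarithmic factors are omitted in this subsection.

#### 1.3.1 Nonexistence of a critical batch size

The separate optima are $d$ steps and $S$ samples. An optimizer using $td$ steps and $\Lambda S$ samples must satisfy

$$
\Lambda\ \gtrsim\ \max\left\{1,\ \frac d{t^5},\ \frac{d^{2/3}}{t^{5/3}}\right\},
$$

while $\Lambda\lesssim d/t$ is attainable for $1\le t\le d$ (Theorem 3.3). Hence every optimizer, at every batch size, misses one of the two optima by a factor of at least $d^{1/4}$.

#### 1.3.2 Exact relationship between batch size and number of steps

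Suppose also that the noise has variance at most $\nu^2$ in each direction, where $\sigma^2/\nu^2\ge d^{3/4}$. Then the optimal number of steps is

$$
d+\frac{d\nu R}{\epsilon\sqrt b}+\frac{\sigma^2R^2}{\epsilon^2b}
$$

(Proposition 3.4). The range of diminishing returns can therefore be polynomially long, and querying many different points in parallel does not shorten it.

#### 1.3.3 Proof ideas and their sources

The hard game poses $K$ search problems, one after another, in the same coordinates. Each takes about $d$ steps, even with a large batch. Ordinarily this is impossible, because all gradients must point toward a common solution and a cutting-plane method finds it in about $d$ steps. Here the gradients are reconciled through a small group of noisy coordinates, which are expensive to read. The main difficulty is to stop a parallel algorithm from reading those coordinates indirectly, by comparing answers at nearby points.

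The construction borrows hidden sequential directions from Nemirovski (1994), a confining wall from Bubeck et al. (2019), a random linear constraint that delays a chain from Marsden et al. (2022), and Bernoulli masking from Arjevani et al. (2023). The algorithm combines exponential weights with a Gaussian prior (van der Hoeven et al., 2018), center-of-gravity cuts, and accuracy certificates (Nemirovski et al., 2010). Its lifting to the space of deviations follows the idea of Papadimitriou and Roughgarden (2008).

## 2. Mathematical Preliminaries

### 2.1 Assumptions

The parameters $\theta$ and $w$ each lie in the ball $\mathcal B\subset\mathbb R^d$ of radius $R$ about the origin. For $x=(\theta,w)$, write

$$
F(x)=(F_G(x),F_D(x))=(\nabla_\theta L_G(x),\nabla_wL_D(x)).
$$

**Assumption 2.1.**

- **(S1)** Each loss is continuously differentiable in its own player's variable. The field $F$ is measurable, and $\|F\|\le M$.
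- **(S2)** An oracle sample at $x$ has mean $F(x)$. Its covariance has trace at most $\sigma^2$ and operator norm at most $\nu^2$.
- **(S3)** In each step, the optimizer chooses at most $b$ points, using earlier steps and its own randomness. It receives a fresh independent sample at each point. Points may be repeated.

For $\nu=\sigma$, (S2) is the usual bounded-variance assumption. Bounded domains take the place of the bounded-iterate condition of Sato and Iiduka, as in their projected variant. An ordinary mini-batch is the case of (S3) in which all $b$ points coincide.

The optimizer outputs a random point $\hat x=(\hat\theta,\hat w)$, whose residual is

$$
\operatorname{Res}(\hat x)=\max\left\{\sup_{\theta\in\mathcal B}\mathbb E\langle\hat\theta-\theta,F_G(\hat x)\rangle,\ \sup_{w\in\mathcal B}\mathbb E\langle\hat w-w,F_D(\hat x)\rangle\right\}.
$$

For a uniformly chosen iterate, this is the measure of Sato and Iiduka. Our $\epsilon$ corresponds to their $\epsilon^2$.

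**Table 1. Notation**

| Notation | Meaning |
|---|---|
| $N^\star(b)$ | Fewest steps with which some optimizer guarantees $\operatorname{Res}\le\epsilon$ under Assumption 2.1 |
| $S$, $r$ | $\sigma^2R^2/\epsilon^2$, and the effective rank $\sigma^2/\nu^2$ |
| $\rho$, $V$ | $\sigma R/(\epsilon\sqrt b)$ and $\nu R/(\epsilon\sqrt b)$ |
| $c$, $C$ | Positive absolute constants, which may change between occurrences |
| $\lesssim$, $\gtrsim$, $\approx$ | Comparison up to a constant and a fixed power of $\log(bd(M+\sigma)R/\epsilon)$ |

**Assumption 2.2.** The dimension $d$ exceeds an absolute constant, $1\le r\le d$, and $\epsilon\le c_0\min\{M,\nu\}R/d$ for a small absolute constant $c_0$.

### 2.2 Centroid method

Rescale so that $R=1$. Put $D=2d+1$ and

$$
\Omega=\operatorname{conv}\big(\{(1,\theta,0):\theta\in\mathcal B\}\cup\{(0,0,w):w\in\mathcal B\}\big)\subset\mathbb R^D.
$$

An interior point $z=(\mu,\mu\theta,(1-\mu)w)$ determines $x(z)=(\theta,w)$. Define

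$$
\tilde F(z)=\big(\langle F_D,w\rangle-\langle F_G,\theta\rangle,\ F_G,\ F_D\big),
$$

with $F$ evaluated at $x(z)$. Expanding gives

$$
\begin{aligned}
\langle\tilde F(z),z-(1,\theta',0)\rangle&=\langle F_G,\theta-\theta'\rangle,\\
\langle\tilde F(z),z-(0,0,w')\rangle&=\langle F_D,w-w'\rangle.
\end{aligned}\tag{1}
$$

The map $F\mapsto\tilde F$ is linear with norm at most $\sqrt3$. One mini-batch therefore gives an unbiased estimate of $\tilde F(z)$ whose covariance has trace at most $s^2=3\sigma^2/b$ and norm at most $v^2=3\nu^2/b$.

For a small absolute constant $\delta$, set

$$
k=\left\lceil\frac{32}\delta\Big(1+\frac v\epsilon+\frac{s^2}{D\epsilon^2}\Big)\right\rceil,\qquad
\tau=\epsilon\sqrt{\delta k},\qquad \alpha=\frac1{k\epsilon},
$$

$$
\gamma=\frac{\delta\epsilon}{M+s},\qquad T=k\left\lceil\frac D\delta\log\frac{3D}\gamma\right\rceil.
$$

**Algorithm 1 (one run).**

1. Start from the density $\pi_1(u)\propto e^{-D\|u\|^2/2}$ on $\Omega$.
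2. For $n=1,\dots,T$, let $z_n$ be the mean of $\pi_n$, and put $\|h\|_n^2=\operatorname{Var}_{\pi_n}\langle h,u\rangle$.
   - With probability $1/k$, make a *cut*. Average $k$ mini-batch estimates at $z_n$ to get $g_n$. Put $\ell_n(u)=\min\{0,\langle g_n,z_n-u\rangle\}/\tau$.
   - Otherwise, make a *tilt*. Take two independent mini-batch estimates $g_n',g_n$ at $z_n$. Put $\lambda_n=\alpha\mathbf 1\{\|g_n'\|_n\le\tau\}$ and $\ell_n(u)=\lambda_n\langle g_n,z_n-u\rangle$.
   - Set $\pi_{n+1}\propto\pi_ne^{\ell_n}$.
3. Choose weights $\lambda_n\in[0,1/\tau]$ for the cuts so as to minimize $\max_{u\in\Omega}\sum_{n=1}^T\lambda_n\langle g_n,z_n-u\rangle$.
4. Return the points $z_n$ with the weights $\lambda_n$ normalized to sum to one.

A run that would exceed $24T$ steps, or whose weights all vanish, returns $z_1$.

## 3. Main Results

Assumptions 2.1 and 2.2 are in force throughout.

### 3.1 Convergence analysis of Algorithm 1

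The first theorem is proved in Appendix A.2.

**Theorem 3.1.** *Repeating Algorithm 1 logarithmically many times and selecting a run by validation gives*

$$
N^\star(b)\lesssim d+dV+\rho^2.
$$

The algorithm uses only ordinary mini-batches. The theorem counts oracle steps and does not bound the cost of computing the centroids.

### 3.2 Relationship between batch size and number of steps for all optimizers

The central result is the following lower bound, proved in Appendices A.3–A.5.

**Theorem 3.2.**

*(i) For every $b$,*
$$
N^\star(b)\gtrsim d+d\min\{V,\ r/\sqrt d\}+\rho^2.
$$

*(ii) If $\nu=\sigma$, then*
$$
N^\star(b)\gtrsim d+d\rho^{1/3}+d^{7/8}\rho^{3/4}+\rho^2.
$$

*Both bounds hold for infinitely differentiable losses that are convex in their own player's variable. They remain true if the optimizer may distribute its $bN$ samples adaptively among its $N$ steps.*

A lower bound on the total number of queries could not give this theorem. For example, when $M=\nu=\sigma$, projected stochastic gradient descent already succeeds with $O(S)$ samples. The obstruction lies in how many of those samples must wait for earlier answers.

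### 3.3 Nonexistence of a critical batch size

The next two results are proved in Appendix A.6.

**Theorem 3.3.** *Let $\nu=\sigma$, and consider batch sizes up to $S^p$ for any fixed $p\ge2$.*

*(i) The separate optima are $\min_bN^\star(b)\approx d$ and $\min_b bN^\star(b)\approx S$.*

*(ii) If an optimizer guarantees $\operatorname{Res}\le\epsilon$ with $N=td$ and $bN=\Lambda S$, then*
$$
\Lambda\gtrsim\max\{1,\ d/t^5,\ d^{2/3}/t^{5/3}\}.
$$
*In particular, $\max\{t,\Lambda\}\gtrsim d^{1/4}$.*

*(iii) For every $1\le t\le d$, some optimizer has $N\lesssim td$ and $bN\lesssim Sd/t$.*

Thus the SFO complexity at the optimal number of steps is $dS$, up to logarithms. A step-optimal method must spend, on average in each step, as many samples as a sample-optimal method spends in its entire run.

**Proposition 3.4.** *If $r\ge d^{3/4}$, then $N^\star(b)\approx d+dV+\rho^2$ for every $b$. Equivalently, with $b_1=rS/d^2$ and $b_2=S/r$:*

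| Batch size | Steps | SFO complexity |
|---|---|---|
| $b\le b_1$ | $S/b$ | $S$ |
| $b_1\le b\le b_2$ | $d\sqrt{b_2/b}$ | $S\sqrt{b/b_1}$ |
| $b\ge b_2$ | $d$ | $db$ |

There are two batch sizes to estimate. Sample efficiency ends at $b_1$, and speedup ends at $b_2$. Their ratio is $(d/r)^2$, so in this range of $r$ they merge only when the noise is nearly isotropic.

## 4. Conclusion

For general two-player training, the fewest steps and the fewest samples cannot be attained together. The price of the fewest steps is a factor $d$ in samples, and for noise of large effective rank the entire trade-off is determined up to logarithms.

Under bounded variance alone, a gap remains: the number of steps at optimal SFO complexity lies between $d^{7/5}$ and $d^2$. The hard games are general-sum, and the oracle returns only gradients at fresh samples. The results do not settle the zero-sum or convex minimization cases, and they do not exclude a useful critical batch size for a particular network and optimizer.

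## A. Appendix

### A.1 Standard facts

**(F1)** Let $X$ be a centered real log-concave variable with standard deviation $a$. Then $\Pr(X\ge a/10)\ge1/4$. If $a\le c$, then $\log\mathbb Ee^X\le Ca^2$. These follow from the centroid, density and tail bounds in Lovász and Vempala (2007, Section 5).

**(F2)** Let $u$ have a density proportional to $e^{-D\|u\|^2/2}$ times a log-concave function. Then
$$
\operatorname{Var}\langle h,u\rangle\le\frac{\|h\|^2}D,\qquad
\log\mathbb Ee^{\langle h,u-\mathbb Eu\rangle}\le\frac{\|h\|^2}{2D}.
$$
The first is the inequality of Brascamp and Lieb (1976). The second follows by applying it to exponential tilts.

**(F3)** For probability measures $P,P'$ and an event $E$,
$$
P(E)\log(1/P'(E))\le\operatorname{KL}(P\|P')+\log2.
$$

**(F4)** If $s$ is uniform on the unit sphere of $\mathbb R^m$, then $\Pr(|\langle s,a\rangle|>\kappa\|a\|)\le2e^{-m\kappa^2/2}$. Also, $\Pr(\chi_m^2>4m)\le e^{-m/2}$.

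### A.2 Proof of Theorem 3.1

We use that $\Omega$ has diameter $2$ and that $\|u\|^2\le2$ on $\Omega$. For normalized weights $\bar\lambda_n$, define
$$
\operatorname{Gap}=\max_{u\in\Omega}\sum_n\bar\lambda_n\langle\tilde F(z_n),z_n-u\rangle.
$$
We first show that one run has $\operatorname{Gap}\le\epsilon$ with probability at least $1/2$.

**Step 1: a pathwise inequality.** Put $Z_n=\mathbb E_{\pi_n}e^{\ell_n}$, and let $J$ be the sum of the Lipschitz constants of the $\ell_n$. For $u\in\Omega$, the set $(1-\gamma)u+\gamma\Omega$ has $\pi_1$-mass at least $(\gamma/e)^D$. Since $\mathbb E_{\pi_1}e^{\sum\ell_n}=\prod Z_n$,
$$
\max_u\sum_n\ell_n(u)\le\sum_n\log Z_n+D\log(e/\gamma)+2\gamma J.\tag{2}
$$
For a cut, $\ell_n(u)=\min_{0\le\lambda\le1/\tau}\lambda\langle g_n,z_n-u\rangle$. By the minimax theorem, the minimum in line 3 of the algorithm equals the left side of (2).

Every $\ell_n$ is concave, so (F1) and (F2) apply to every $\pi_n$. A cut has $Z_n\le1$. Call it *effective* if $\|g_n\|_n\ge\tau/2$. In that case (F1) gives $Z_n\le1-(1-e^{-1/20})/4$, and hence $\log Z_n\le-1/100$.

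For a tilt, write $g_n=g_n'+(g_n-g_n')$. Cauchy–Schwarz, (F1) and (F2) give
$$
\log Z_n\le C\alpha^2\tau^2+\alpha^2\|g_n-g_n'\|^2/D=:B_n.
$$

Put $\xi_n=g_n-\tilde F(z_n)$, and define
$$
\mathcal E_1=\max_u\Big|\sum_{\rm tilts}\lambda_n\langle\xi_n,z_n-u\rangle\Big|,\qquad
\mathcal E_2=\frac1\tau\max_u\sum_{\rm cuts}|\langle\xi_n,z_n-u\rangle|.
$$
Since $\epsilon\alpha=1/k$, we obtain
$$
\max_u\sum_n\lambda_n\big(\langle\tilde F(z_n),z_n-u\rangle-\epsilon\big)\le Y_+-Y_-,\tag{3}
$$
where
$$
\begin{aligned}
Y_+&=\sum_{\rm tilts}B_n+D\log(e/\gamma)+2\gamma J+\mathcal E_1+\mathcal E_2,\\
Y_-&=\tfrac1k\#\{\text{tilts with }\lambda_n>0\}+\tfrac1{100}\#\{\text{effective cuts}\}.
\end{aligned}
$$

**Step 2: $Y_-$ is large.** By (F2), the error of any of the estimates exceeds $\tau/4$ in $\|\cdot\|_n$ with conditional probability at most $16s^2/(D\tau^2)\le1/2$.

If $\|\tilde F(z_n)\|_n\le3\tau/4$, a tilt therefore has positive weight with probability at least $1/2$. Otherwise, a cut is effective with probability at least $1/2$. So the increments of $Y_-$ lie in $[0,1]$ and have conditional mean at least $1/(200k)$. Using $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb Ee^{-Y_-}\le e^{-T/(400k)}$. For small $\delta$,
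$$
\Pr\big(Y_-\le T/(800k)\big)\le1/4.\tag{4}
$$

**Step 3: $Y_+$ is small.** The parameter choices give $\alpha^2\tau^2=\delta/k$ and $\alpha^2s^2/D\le\delta/k$. They also give $\mathbb EJ\le C(M+s)T/(k\epsilon)$. Hence the first three terms of $Y_+$ have expectation at most $C\delta T/k$.

A tilt's weight is fixed before $g_n$ is drawn. Orthogonality of martingale differences gives
$$
\mathbb E\mathcal E_1\le C\alpha s\sqrt T\le C\delta T/k.
$$

For $\mathcal E_2$, put $\bar v=v/\sqrt k$. At a cut, define
$$
c_n=\bar v+\frac{\|\xi_n\|^2}{D\bar v},\qquad X_n=\frac{\xi_n\xi_n^\top}{c_n},
$$
and set both to zero at a tilt. At a cut, $|\langle\xi_n,u\rangle|\le(c_n+u^\top X_nu)/2$. Moreover $\|X_n\|\le D\bar v$, and conditionally on earlier iterations, $\mathbb Ec_n\le2\bar v/k$ and $\mathbb EX_n\preceq(\bar v/k)I$.

The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, together with $e^y\le1+2y$ on $[0,1]$, yields
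$$
\mathbb E\operatorname{tr}\exp\Big(\frac{\sum_nX_n}{D\bar v}\Big)\le D\Big(1+\frac2{Dk}\Big)^T.
$$
Thus $\mathbb E\|\sum_nX_n\|\le\bar v(D\log D+2T/k)$. Also $\mathbb E\sum_{\rm cuts}|\langle\xi_n,z_n\rangle|\le2\bar vT/k$. It follows that
$$
\mathbb E\mathcal E_2\le C\frac{\bar v}\tau\frac Tk\le C\sqrt\delta\,\frac Tk.
$$

For small $\delta$, Markov's inequality gives $\Pr(Y_+\ge T/(800k))\le1/8$. The expected number of steps is at most $3T$, so a run is aborted with probability at most $1/8$. By (4), with probability at least $1/2$ the run finishes and (3) is negative. Its weights then have positive sum, and $\operatorname{Gap}\le\epsilon$.

**Step 4: validation.** Estimate $\tilde F(z_n)$ from $\lceil T\bar\lambda_n\rceil$ fresh mini-batches. This takes at most $2T$ steps and estimates Gap with expected error at most $4s/\sqrt T\le\delta\epsilon$.

Make $C\log(M/\epsilon)$ runs. Score each by the median of $C\log(M/\epsilon)$ such estimates, and select the lowest score. The selected run has $\operatorname{Gap}\le3\epsilon$ with probability at least $1-\epsilon/M$, and its Gap is always at most $2M$.

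Output $x(z_n)$ with probability $\bar\lambda_n$. By (1), $\operatorname{Res}\le\mathbb E\operatorname{Gap}\le5\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ and noting that $T\lesssim d+dV+\rho^2$ completes the proof. ∎

### A.3 The hard field

The symbols specific to Algorithm 1 are now free for reuse. Fix positive integers $n,K,m,Q$ with $Km\le n$ and $n$ sufficiently large. Fix $\varsigma>0$ and $L\ge\log(nQ)$, and put
$$
\kappa=\sqrt{8L/m},\qquad\beta=20L,\qquad
\phi(t)=\operatorname{sign}(t)\max\{|t|-0.1,\,0\}.
$$

Draw, all independently, uniform unit vectors $s_1,\dots,s_K\in\mathbb R^m$, called *keys*, and vectors $U_{il}\sim\mathcal N(0,I_m)$ for $i\le n$ and $l\le K$. Call $U_i=(U_{i1},\dots,U_{iK})$ *row $i$*, and put $\Delta_{il}=\langle U_{il},s_l\rangle$.

Write points as $z=(y,a_1,\dots,a_K)\in\mathbb R^n\times(\mathbb R^m)^K$. The hidden comparator is
$$
u=(y^\star,s_1,\dots,s_K),\qquad y_i^\star=n^{-1/2}\sum_{l\le K}\Delta_{il}.
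$$

Define a random vector $A(z)$ by the following rules.

1. Say that $z$ *matches* key $l\ge2$ if $|\langle s_l,a_l\rangle|>\kappa\|a_l\|$. The *stage* $j$ of $z$ is the largest matched index, or $1$ if there is none.
2. If $\|a_l\|>2\kappa$ for some $l>j$, take the first such $l$. Return $a_l/(\kappa\|a_l\|)$ in block $l$ and zero elsewhere.
3. Otherwise, put
$$
h_i=\sqrt n\,y_i-\sum_{l\le j}\Delta_{il},\qquad t_i=\sum_{l>j}\langle U_{il},a_l\rangle.
$$
Examine rows $i=1,\dots,n$ in order, making one test for each sign. Each test uses a fresh standard logistic variable $\eta$. At the first test with
$$
\pm(h_i-\phi(t_i))+\eta/\beta>1/2,
$$
*stop at row $i$* and return $\pm(\sqrt n\,e_i,0,\dots,0,-U_{i,j+1},\dots,-U_{iK})$.
4. If no test stops, the query *clears* stage $j$. For $j<K$, return $-s_{j+1}$ in block $j+1$ and zero elsewhere. For $j=K$, return zero.

Every query that reaches rule 3 satisfies
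$$
\|a_l\|\le2\kappa,\qquad|\langle s_l,a_l\rangle|\le2\kappa^2\qquad(l>j).\tag{5}
$$

**Lemma A.1.** *Suppose $K=1$ or $m\ge32L$. For every choice of rows, keys and $z$,*
$$
\mathbb E_\eta\langle A(z),z-u\rangle\ge0.4\,\Pr\nolimits_\eta(z\text{ does not clear stage }K)-0.1.
$$

*Proof.* Under rule 2, key $l$ is not matched, so the inner product is at least $(\|a_l\|-\kappa)/\kappa\ge1$.

Under rule 3, the terms $\Delta_{il}$ with $l>j$ cancel. The inner product is exactly $\pm(h_i-t_i)$, which exceeds $0.4-\eta/\beta$.

Under rule 4 with $j<K$, it is at least $1-2\kappa^2\ge1/2$.

Finally, $\Pr(\eta>t)\le e^{-t}$. The positive part of the maximum of all $2n$ logistic variables therefore has mean at most $1+\log(2n)\le\beta/10$. ∎

### A.4 Lower bound on the number of rounds

A *call* at $z$ returns $A(z)$ plus fresh $\mathcal N(0,\varsigma^2I_{Km})$ noise on the $a$-coordinates. All calls in a round are chosen before any answer from that round is seen.

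**Lemma A.2.** *There are absolute constants $c_1,C_1$ with the following property. Suppose one of these conditions holds:*

- *(a) $m\ge C_1L^3$ and $QL^5(\varsigma^{-2}+m^{-2})\le c_1n$;*
- *(b) $m\ge C_1KL^3$ and $qK^2L\le c_1\varsigma^2$, where $q=\lceil2Q/n\rceil$;*
- *(c) $K=1$.*

*Then any algorithm making at most $Q$ calls in at most $c_1Kn/L$ rounds clears stage $K$ with probability at most $1/20$.*

*Proof.* Put $N_0=\lfloor n/(8\log_2(6Q))\rfloor$. We may assume that there is at least one round. For suitable $c_1,C_1$, each case then gives $n/L\ge24$ and $N_0\ge n/(24L)$. The number of rounds is consequently at most $KN_0/2$.

Let $E_l$ be the event that some round clears stage $l$ and that, up to and including that round:

- no query has stage greater than $l$; and
- at most $N_0$ rounds contain a query of stage $l$.

Below, $o(1)$ is uniform as $n\to\infty$.

**Step 1: stages are cleared in order.** Consider a censored oracle that uses a key in rule 1 only if rule 4 returned it in an earlier round. Its keys are released in increasing order. Its answers depend only on the rows and on keys released so far, with $s_1$ regarded as released initially. Unreleased keys thus remain uniform and independent of the queries.

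By (F4), some query matches an unreleased key with probability at most $2QKe^{-4L}=o(1)$. Otherwise the censored and true oracles agree. In that case, clearing stage $K$ requires clearing all the stages in successive, disjoint intervals of rounds. At least half of these intervals have length at most $N_0$, so at least $K/2$ of the events $E_l$ occur.

**Step 2: in case (b), tests reveal nothing through $t_i$ on rarely returned rows.** Call a row *open* in a round if more than $q$ calls stopped at it in earlier rounds. At most $n/2$ rows ever receive more than $q$ stops. Modify the oracle by replacing $\phi(t_i)$ with zero whenever row $i$ is not open. We claim that this changes the run with probability $o(1)$.

Work with the modified oracle and fix $i$. The first $q$ answers that stop at row $i$ can be generated from copies
$$
Y_k=U_i+\xi_k,\qquad \xi_k\sim\mathcal N(0,\varsigma^2I)\text{ independent},\qquad k\le q.
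$$
Use the appropriately signed copy in blocks $l>j$, and fresh noise in the other blocks.

Condition on these copies, all keys, $\Delta_{i1},\dots,\Delta_{iK}$, the other rows, and all remaining randomness. This determines every query made while row $i$ is not open. Under the conditioning, $U_i$ is Gaussian with covariance at most $I$ and mean $(\Delta_{il}s_l)_{l\le K}+\mu_i$. Given only the keys, $\mu_i$ is a centered Gaussian with covariance at most $(q/\varsigma^2)I$.

With probability $1-o(1)$, for all $i$ and $l$,
$$
|\Delta_{il}|\le3\sqrt L,\qquad\|\mu_i\|\le2\sqrt{Kmq}/\varsigma.
$$
Apply (5), the conditional Gaussian tail bound, and a union bound over at most $nQ$ pairs of a row and a query. With probability $1-o(1)$, every test of a row that is not open satisfies
$$
\begin{aligned}
|t_i|&\le6K\kappa^2\sqrt L+2\kappa\sqrt K\big(\|\mu_i\|+3\sqrt L\big)\\
&\le C\Big(\frac{KL^{3/2}}m+\frac{K\sqrt{qL}}\varsigma+L\sqrt{\frac Km}\Big)\le0.1.
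\end{aligned}
$$
Then $\phi(t_i)=0$ anyway, which proves the claim.

Let $P$ be the joint law of rows, keys and run. In case (b) it refers to the modified oracle, and otherwise to the true oracle.

**Step 3: earlier stages reveal little about $(\Delta_{il})_{i\le n}$.** Fix $l$, and put $U_{il}^\perp=U_{il}-\Delta_{il}s_l$. We define a law $P_l$, with the same distribution of rows and keys, such that
$$
\operatorname{KL}(P\|P_l)\le n/1000.\tag{6}
$$

*Case (a).* At stages below $l$, replace $U_{il}$ by $U_{il}^\perp$ in both the tests and the answers. Put $\Delta^*=\max_i|\Delta_{il}|$. Since $\phi$ is $1$-Lipschitz, (5) shows that the log-odds of each test change by at most
$$
\omega=2\beta\kappa^2\Delta^*=320L^2\Delta^*/m\le\Delta^*/L.
$$

Changing the log-odds of a Bernoulli variable with mean $p$ by at most $\omega$ gives divergence at most $p\omega^2e^\omega/2$. This is Taylor's formula for $\log(1+e^x)$, whose second derivative on the relevant interval is at most $pe^\omega$.

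Weight this bound by the probability of reaching each test and sum over tests. The stopping probabilities sum to at most one, so the identity of the stopping test contributes at most $\omega^2e^\omega/2$. Given that identity, the Gaussian answer contributes at most $(\Delta^*)^2/(2\varsigma^2)$.

Gaussian tails give $\mathbb E[(\Delta^*)^2e^{\Delta^*/L}]\le CL$. The chain rule over calls now yields
$$
\operatorname{KL}(P\|P_l)\le CQL(\varsigma^{-2}+L^4m^{-2}),
$$
which proves (6).

*Case (b).* For each $i$, replace $U_{il}$ by $U_{il}^\perp$ in the first $q$ answers that stop at row $i$. Each replacement contributes at most $\Delta_{il}^2/(2\varsigma^2)$. The divergence is at most $nq/(2\varsigma^2)$, which proves (6).

*Case (c).* Take $P_1=P$.

**Step 4: under $P_l$, stage $l$ is slow.** Condition on the keys, the vectors $U_{il}^\perp$, and all blocks other than $l$. The $\Delta_{il}$ remain independent standard Gaussians. End the run before the first round containing a query of stage greater than $l$.

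The oracle then reads $\Delta_{il}$ only when a stage-$l$ query examines row $i$ or, in case (b), when row $i$ has received more than $q$ stops. After each round, add all values read to the history. The unread values remain independent standard Gaussians.

For a fixed stage-$l$ query, passing both tests of an unread row requires $\Delta_{il}$ to lie in an interval of length at most $1+(|\eta_+|+|\eta_-|)/\beta$. Since $\mathbb E|\eta|<2$, this has probability at most
$$
(1+4/\beta)/\sqrt{2\pi}<1/2.
$$
For that query, these events are independent across unread rows.

Let $X$ count the previously unread rows examined by stage-$l$ queries in one round. If $X\ge k+1$, some query passed the first $k$ unread rows. Conditionally on the history,
$$
P_l(X\ge k+1)\le Q2^{-k},\qquad
\mathbb E2^{X/2}\le1+2Q\sum_{k\ge1}2^{-k/2}\le6Q.
$$

On $E_l$, all $n$ rows are examined, and at most $n/2$ are read in the other way. The values of $X$ in the first $N_0$ rounds containing stage-$l$ queries therefore sum to at least $n/2$. Markov's inequality gives
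$$
P_l(E_l)\le(6Q)^{N_0}2^{-n/4}\le2^{-n/8}.
$$

By (6) and (F3), $P(E_l)\le1/50$. Hence at least $K/2$ of the events occur with probability at most $1/25$. Adding the $o(1)$ probabilities from Steps 1 and 2 proves the lemma. ∎

### A.5 Proof of Theorem 3.2

We first turn the field into a game.

**Lemma A.3.** *There is an absolute constant $C_2$ with the following property. Let $n=\lfloor d/2\rfloor$, $\varsigma^2\le n$ and $Km\varsigma^2\le rn$. If Lemma A.2 applies with*
$$
Q=\lceil1+C_2K^2n^2/V^2\rceil,
$$
*then $N^\star(b)>c_1Kn/L-1$.*

*Proof.* Pad the field with zero coordinates to dimension $d$. Put $R_0=3\sqrt K$ and $M_0=3\sqrt n$. By (F4), with probability at least $0.9$ the rows and keys are *good*, meaning that $\|u\|\le R_0$ and $\|A\|\le M_0$ everywhere.

Let $\iota=1/(20M_0)$, and let $\zeta$ have a smooth density supported in the ball of radius $\iota$. Define
$$
H(w)=\mathbb E_{\zeta,\eta}A(w+\zeta),\qquad\Psi(z)=M_0\sqrt{\|z\|^2+\iota^2}.
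$$
On balls of radius $R_0$, take
$$
L_G(\theta,w)=\langle H(w),\theta\rangle+\Psi(\theta-w),\qquad L_D(\theta,w)=\Psi(\theta-w).
$$
These losses are smooth and convex in their own player's variable. For good instances, $\|F\|\le3M_0$. Since $\langle\nabla\Psi(z),z\rangle\ge M_0(\|z\|-\iota)$, good instances also satisfy
$$
\begin{aligned}
\langle F_G,\theta-u\rangle+\langle F_D,w-u\rangle
&\ge\langle H(w),w-u\rangle-M_0\iota\\
&\ge\mathbb E\langle A(w+\zeta),w+\zeta-u\rangle-0.1.
\end{aligned}\tag{7}
$$

The oracle returns the $\Psi$-terms exactly. With probability $p$, it estimates $H(w)$ by $1/p$ times a call at $w+\zeta$. Otherwise it estimates $H(w)$ by zero. It is unbiased. For good instances, its covariance has trace at most $(9n+Km\varsigma^2)/p$ and norm at most $(9n+\varsigma^2)/p$.

Rescale the variables by $R/R_0$ and the gradients by $\lambda=120\epsilon\sqrt K/R$. Residuals are multiplied by $40\epsilon$. Choose $p=10\lambda^2n/\nu^2$. Assumption 2.2 gives $p\le1$ and $3\lambda M_0\le M$, and the two covariance bounds become at most $\sigma^2$ and $\nu^2$. Every good instance thus satisfies Assumption 2.1.

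Suppose an optimizer uses $N\le c_1Kn/L-1$ steps and at most $bN$ samples. Run it on a random instance. With probability at least $0.99$, its samples cause at most
$$
100pbN\le C_2K^2n^2/V^2
$$
calls. In the unscaled coordinates, append one round containing a call at $\hat w+\zeta$. By Lemma A.2, applied to the run truncated at $Q$ calls, this last call clears stage $K$ with probability at most $0.06$.

For some fixed good instance, that probability is at most $1/4$. Lemma A.1 and (7) show that the two expected residuals at $u$ sum to at least $0.3-0.1-0.1=0.1$. After rescaling, one of them is at least $2\epsilon$. ∎

**The term $\rho^2$.** Put $k=\lfloor r\rfloor$, $L_D=0$ and $L_G=\langle h,\theta\rangle$. The first $k$ coordinates of $h$ are independent uniform signs times $4\epsilon/(R\sqrt k)$, and the rest vanish. Add $\mathcal N(0,\nu^2I_k)$ noise.

After $bN$ samples, let $a=16bN\epsilon^2/(R^2k\nu^2)$. The posterior mean of each sign is distributed, up to sign, as $\tanh(a+\sqrt aZ)$ with $Z$ standard normal. Its second moment is at most $a+a^2$. If $a\le1/8$, the residual averaged over $h$ is at least
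$$
4\epsilon\big(1-\sqrt{a+a^2}\big)>\epsilon.
$$
Hence $N^\star(b)\ge\max\{1,\rho^2/256\}$. In particular, Lemma A.3 gives $N^\star(b)\ge c_1Kn/(2L)$ whenever it applies.

**The term $d$.** Use case (c) with $K=m=\varsigma=1$ and $L=\log(nQ)$. Assumption 2.2 gives $Q\le Cb$, so $N^\star(b)\ge cd/\log(bd)$.

**The remaining terms.** They are at most $d$ when $V<1$, so assume $V\ge1$. Then $nQ\le d^6$, and we take $L=6\log d$. In each choice below, $c$ is sufficiently small and $Km\le n$. If the formula gives $K=0$, the desired term is already covered by the term $d$.

*The term $d\min\{V,r/\sqrt d\}$.* Take
$$
m=\lceil\sqrt n\rceil,\qquad\varsigma^2=n,\qquad K=\lfloor c\min\{VL^{-3},r/\sqrt d\}\rfloor.
$$
Then $Km\le r$, and
$$
QL^5(\varsigma^{-2}+m^{-2})\le4L^5/n+2C_2c^2n/L.
$$
So case (a) applies, and Lemma A.3 proves part (i).

For part (ii), $r=1$ and $V=\rho$.

*The term $d\rho^{1/3}$.* We may assume $\rho\le d^{3/5}$, since otherwise $\rho^2$ dominates. Take
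$$
K=\lfloor c\rho^{1/3}/L\rfloor,\qquad m=\lceil C_1KL^3\rceil,\qquad\varsigma^2=n/(Km).
$$
Here $q\le2+2C_2K^2n/\rho^2$, so
$$
\frac{qK^2L}{\varsigma^2}\le C\Big(\frac{K^4L^4}n+\frac{K^6L^4}{\rho^2}\Big)\le c_1.
$$
Thus case (b) applies.

*The term $d^{7/8}\rho^{3/4}$.* For the same reason, we may assume $\rho\le d^{7/10}$. Take
$$
K=\lfloor c\rho^{3/4}d^{-1/8}L^{-2}\rfloor,\qquad m=\varsigma=\lfloor(n/K)^{1/3}\rfloor.
$$
Then $K\le d^{2/5}$, $m\ge C_1L^3$ and $Km\varsigma^2\le n$. Moreover,
$$
\frac{2QL^5}{nm^2}\le o(1)+C\frac{K^{8/3}n^{1/3}L^5}{\rho^2}\le c_1.
$$
Thus case (a) applies.

Lemma A.3 gives both terms and proves part (ii). Throughout, only the total sample count $bN$ was used, so adaptive batch sizes are covered. ∎

### A.6 Proofs of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* Assumption 2.2 gives $S\ge d^2$. For $1\le t\le d$, take $b=\lceil S/t^2\rceil\le2S/t^2$. Then $V=\rho\le t$, and Theorem 3.1 gives $N\lesssim td$ and $bN\lesssim Sd/t$. This proves (iii).

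The cases $t=1$ and $t=d$ give the upper bounds in (i). The terms $d$ and $\rho^2$ in Theorem 3.2 give the lower bounds.

For (ii), note that $\Lambda=td/\rho^2$. Theorem 3.2(ii) gives
$$
\rho^2\lesssim\min\{td,\ t^6,\ t^{8/3}d^{1/3}\},
$$
which is the stated bound on $\Lambda$. Finally, $\Lambda t^{5/3}\gtrsim d^{2/3}$ implies $\max\{t,\Lambda\}\gtrsim d^{1/4}$. ∎

*Proof of Proposition 3.4.* By Theorems 3.1 and 3.2(i), it remains only to show $N^\star(b)\gtrsim dV$ when $V>r/\sqrt d$. In that case,
$$
\rho^2=rV^2\ge r^2V/\sqrt d\ge dV.
$$
The table follows because $\rho^2=dV$ at $b=b_1$ and $V=1$ at $b=b_2$. ∎
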